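\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\begin{document}

\begin{center}
{\large\bf WIDE CORRELATORS TO ALL ORDERS\\[1mm] IN CRITICAL $\beta$-ENSEMBLES}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove a complete large $N$ expansion of the wide connected correlators of $\beta$-ensembles whose level density has singular zeros. The result holds for every $\beta>0$ and every real analytic confining potential whose effective potential is strictly positive off the support. The number of cuts is arbitrary, and so are the orders of the zeros, in the interior or at the edges. The expansion runs over fractional powers of $N$, possibly with logarithms, and an interior zero of order $m$ contributes oscillating terms with exponents $2n^2/(\beta(m+1))$, $n\geq1$. For one cut, the two level correlator tends to its universal form with an explicit power bound on the error.
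\end{abstract}

\section{Introduction}

Wide correlators are the connected correlators of the resolvent at points away from the spectrum. Ambj{\o}rn, Jurkiewicz and Makeenko \cite{AJM} found that in a one-cut hermitian model the two level correlator depends on the potential only through the ends of the cut; see also \cite{BZ,Be}. Higher orders were computed from the loop equation in \cite{ACKM,Ak}, and Itoi \cite{I} carried both the universality and the recursion over to orthogonal and symplectic ensembles. These calculations assume that a series in $1/N$ exists. Johansson \cite{J} proved the leading order for all $\beta>0$. Borot and Guionnet proved the complete expansion for one cut \cite{BG1} and for several cuts \cite{BG2}, where a theta function enters \cite{BDE,S}. For general $\beta$ these theorems need a regular level density, positive inside the cuts and vanishing like a square root at the edges.

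At a critical potential the density is not regular. For $\beta=2$ this case can be treated by Riemann--Hilbert methods, and fractional powers of $N$ appear \cite{BI,CKV,CV,DDL}. For general $\beta$ the closest result known to us is that of Bekerman, Lebl\'e and Serfaty \cite{BLS}. They prove a central limit theorem for test functions satisfying linear conditions at each singular point, and they ask how the remaining test functions behave.

In this paper we remove the regularity assumption from the all-order expansion, for every $\beta>0$ and any number of cuts (Theorem \ref{main}, Section 5). We take the potential to be real analytic and, as in \cite{BG2,BLS}, the effective potential to be strictly positive off the support. If the density vanishes like $|x-c|^m$ at an interior point, the expansion involves powers of $N^{-1/(m+1)}$ and the factors
$$
N^{-2n^2/(\beta(m+1))}\,e^{2\pi i nN\Omega},\qquad n\in\Z,
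$$
where $\Omega$ is the mass to the right of $c$. An edge with density $|x-c|^{m+1/2}$, $m>0$, gives powers of $N^{-1/(2m+3)}$. For instance, for the critical quartic potential $\frac\beta2(x^4/4-x^2)$, the error in the universal two level correlator is $O(N^{-2/3})$, $O(N^{-1/3})$ and $O(N^{-1/6})$ for $\beta=1,2,4$ respectively (Corollary \ref{cor}).

The difficulty is that at a critical potential the loop equation leaves finitely many modes undetermined. We supply a second equation, which relates $N$ to $N-1$ to all orders. On the undetermined modes it acts to first order as a dilation together with a heat flow in $\log N$, and the exponents are the eigenvalues of this flow.

Several ingredients come from earlier work. The second equation rests on the Dixon--Anderson integral \cite{D,An}. We expand that integral by a version of the dynamical loop equation of Gorin and Huang \cite{GH}, who obtained means and covariances from it. Our a priori estimate uses random Lagrange polynomials as in \cite{Am,AR}. The form of the oscillating exponents is what Haldane's harmonic fluid picture \cite{H} suggests.

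\section{The loop equation}

Fix $\beta>0$ and put $\theta=\beta/2$, $b=\theta-1$. The eigenvalues have density proportional to
$$
\Delta(\lambda)^\beta e^{-N\sum_iV(\lambda_i)},\qquad \Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|,
$$
where $V$ is real analytic on $\R$ and $V(x)/\log|x|\to\infty$ as $|x|\to\infty$. Let $\mu$ be the equilibrium measure, $S$ its support, $L(z)=\int\log|z-x|\,d\mu(x)$ and $G_0(z)=\int d\mu(x)/(z-x)$. By \cite{DKM}, $S$ consists of finitely many cuts $[x_1,x_2],\dots,[x_{2s-1},x_{2s}]$, and
$$
y:=V'-\beta G_0=M\sqrt\sigma,\qquad \sigma(z)=\prod_{i=1}^{2s}(z-x_i),
$$
with $M$ real analytic near $S$ and $\sqrt\sigma\sim z^s$. The density of $\mu$ is $|y|/(\beta\pi)$. We add a constant to $V$ so that $V=\beta L$ on $S$. Then $V\geq\beta L$ on $\R$, and we assume throughout that
\begin{equation}\label{A}
V>\beta L\quad\text{on }\R\setminus S .
\end{equation}
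The zeros of $M$ on $S$ are called \emph{singular points}. They are not restricted in any way.

Write $W(z)=\sum_i(z-\lambda_i)^{-1}$, $X(z)=W(z)-NG_0(z)$ and $X(f)=\sum_if(\lambda_i)-N\mu(f)$. Averages with the additional weight $e^{\sum f(\lambda_i)}$ are denoted by $\langle\cdot\rangle_f$. The symbol $\tO$ means $O$ up to a power of $\log N$.

\begin{lemma}\label{apriori}
Let $f$ be real and bounded, and let the eigenvalues be confined to a closed neighbourhood $I\subset\R$ of $S$. Then their one point density is at most $CN^2e^{-N(V-\beta L)}$. If $I$ is compact, then for every $p\geq 1$ and bounded $z$ with $\mathrm{dist}(z,I)\geq2/N$,
$$
\langle|X(z)|^p\rangle_f^{1/p}\leq C_p\log N/\mathrm{dist}(z,I).
$$
The constants depend on $f$ only through $\sup|f|$.
\end{lemma}

\begin{proof}
For a polynomial $P$ of degree at most $N$ put $\|P\|=\max_S|P|e^{-NL}$. The maximum principle gives $|P|\leq\|P\|e^{NL}$ on $\mathbb C$. Hence monic polynomials of degree $N$ have norm at least $1$, and those of degree $N-1$ have norm at least $c>0$. Since $L$ is Lipschitz, Cauchy's estimate shows that $|P|e^{-NL}\geq\|P\|/2$ within distance $c/N$ of a maximum point. Thus $\int_S|P|^\beta e^{-NV}\geq c\|P\|^\beta/N$.

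Let $P=\prod_j(z-\lambda_j)$ and $P_i=P/(z-\lambda_i)$. Given the other eigenvalues, $\lambda_i$ has density at most $CN(|P_i|/\|P_i\|)^\beta e^{-NV}$. This proves the first claim. For compact $I$ it also shows that, outside an event of probability $CN^2e^{-\beta t}$,
$$
|P'(\lambda_i)|e^{-NL(\lambda_i)}\geq e^{-t}\|P_i\|\quad\text{for all }i.
$$
Let $Q$ be monic of degree $N-1$ with zeros at the $j/N$-quantiles of $\mu$. Integration by parts gives $\log|Q|-NL=O(\log N)$ at bounded points with $\mathrm{dist}(z,I)\geq1/N$. In particular $\|Q\|\leq N^C$, since $|Q(x)|\leq|Q(x+i/N)|$. So the residue of $Q/P$ at $\lambda_i$ has modulus at most $N^Ce^t/\|P_i\|$.

The residues sum to one. Therefore some $\|P_i\|$, and hence $\|P\|$, is at most $N^{C}e^t$. Partial fractions also give $|Q/P|\leq N^{C}e^t$ at distance at least $1/N$ from $I$. Together these bounds give $|\log|P|-NL|\leq C\log N+t$ there. The gradient estimate for harmonic functions finishes the proof.
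\end{proof}

By (\ref{A}) and the lemma, confining the eigenvalues to any neighbourhood of $S$ causes exponentially small errors. The boundary terms in integrations by parts are exponentially small too, and we omit both kinds of error.

From now on $I$ is a union of $s$ disjoint closed intervals, slightly larger than the cuts, with $M\neq0$ on $I\setminus S$. Let $\cO$ be the space of functions holomorphic near $I$. We write $\oint F$ for $\oint F\,dz/2\pi i$ over small loops around $I$. A function holomorphic on a neighbourhood of $I$ with $I$ removed splits as $[F]_++[F]_-$, where $[F]_+\in\cO$, and $[F]_-$ is holomorphic off $I$ and vanishes at infinity.

For real $f\in\cO$ put
$$
k=\beta X+f'+b\,y'/y,\qquad \mathcal J=\beta W-NV'+f'=-Ny+k-b\,y'/y .
$$
Integration by parts along the vector field $1/(z-\lambda_i)$ gives the loop equation $\langle[\mathcal J^2+2b\mathcal J']_-\rangle_f=0$. Equivalently,
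\begin{equation}\label{loop}
\langle[yk]_-\rangle_f=\frac1{2N}\langle[T]_-\rangle_f,\qquad T=k^2+2b\,y\,(k/y)'+T_0,
\end{equation}
where $T_0$ is a fixed function of $z$.

\section{Large $N$ limit}

We first solve the equation without its right hand side. For real $f\in\cO$, let $\widetilde f$ be the bounded harmonic function off $S$ with boundary values $f$. Then $X_f=-\frac2\beta\partial_z\widetilde f$ is the Stieltjes transform of a signed measure $\eta_f$ on $S$. This is the unique measure of mass zero for which $f+\beta\int\log|\cdot-x|\,d\eta_f(x)$ is constant on $S$. Schwarz reflection, in the variable $\sqrt{z-x_i}$ at an edge, shows that
$$
k_f:=f'+\beta X_f\in\cO/\sqrt\sigma .
$$
Let $Y_f$ be the primitive of $k_f$ above the cuts with $Y_f(x+i0)=i\beta\pi\,\eta_f((x,\infty))$. All these objects extend to complex $f$ by linearity. If $Y\in\sqrt\sigma\,\cO$ has a real coefficient, then $\mathrm{Re}\,Y=0$ on $S$, so $f=[Y]_+$ has $\widetilde f=-\mathrm{Re}\,[Y]_-$. It follows that
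\begin{equation}\label{inv}
Y_{[Y]_+}=Y\qquad\text{for }Y\in\sqrt\sigma\,\cO .
\end{equation}

Define
$$
C(f,g)=\int f\,d\eta_g,\qquad G_1[f]=b\int\log|y|\,d\eta_f .
$$
The form $C$ is symmetric, and positive definite modulo constants. Its value on $1/(z-\cdot)$, $1/(w-\cdot)$ is denoted by $G_0(z,w)$, and we put $G_1(z)=G_1[1/(z-\cdot)]$. The function $G_0(z,w)$ depends only on $\beta$ and $S$. For one cut it is the familiar correlator
\begin{equation}\label{univ}
G_0(z,w)=\frac1{\beta(z-w)^2}\left(\frac{zw-\frac12(x_1+x_2)(z+w)+x_1x_2}{\sqrt{\sigma(z)}\sqrt{\sigma(w)}}-1\right).
\end{equation}

The measure $\beta\eta_{\log|z-\cdot|}$ is the difference of the harmonic measures seen from $\infty$ and from $z$. So $G_1(z)$ equals $-\frac{2b}\beta\partial_z$ of the Poisson extension of $\log|y|$. On $S$, $\log|y|$ is an element of $\cO$ plus a combination of the functions $\log|x-c|$, $c\in S$. The extension of $\log|x-c|$ is $\log|z-c|$ minus the Green function with pole at infinity. Reflection therefore gives
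$$
k_*:=\beta G_1+b\,y'/y\in\cO/\sqrt\sigma .
$$
From this and the maximum principle we obtain, for bounded $z,w$,
\begin{equation}\label{wick}
|X_f(z)|+|G_1(z)|\leq\frac C{\mathrm{dist}(z,I)},\qquad |G_0(z,w)|\leq\frac C{\mathrm{dist}(z,I)\,\mathrm{dist}(w,I)} .
\end{equation}

Our object of study is
$$
\Psi_N(f)=e^{-G_1[f]-C(f,f)/2}\,\langle e^{X(f)}\rangle .
$$
By Lemma \ref{apriori}, for real $f$ in a bounded set, $N^{-C}\leq\Psi_N\leq N^C$, and the $p$-th derivatives of $\Psi_N$ are $O(\log^pN)\Psi_N$.

Let $\partial(z)$ be the derivative in the direction $1/(z-\cdot)$, so that $\oint g\,\partial$ is the derivative in the direction $g$. An insertion of $X(z)$ acts on $\Psi_N$ as $G_1+X_f+\partial$, and products of insertions have the Wick contraction $G_0(z,w)$. Thus $k$ acts as $\beta\partial+k_f+k_*$. Since $y(k_f+k_*)\in\cO$, equation (\ref{loop}) becomes
\begin{equation}\label{oploop}
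[y\partial]_-\Psi_N=\frac1{2\beta N}[T]_-\Psi_N .
\end{equation}
Here derivatives stand to the right, and the contraction is absorbed in $T_0$.

By an \emph{operator} we mean a finite sum of contour integrals, with fixed kernels, of products $f(z_1)\cdots f(z_j)\partial(w_1)\cdots\partial(w_l)$. In finitely many variables we mean a differential operator with polynomial coefficients. We write $\simeq$ for an expansion whose remainder is $O(N^{-\kappa})$, for any given $\kappa$, once enough terms are kept, locally uniformly in the real parameters. All our remainders have derivatives $O(N^C)$ with $C$ independent of the order of differentiation. By interpolation, such expansions may therefore be differentiated in finitely many parameters.

\subsection*{The undetermined modes}

Let $c_1<\dots<c_r$ be the \emph{junctions}, that is, the interior singular points together with one point in each gap. Put
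$$
\Omega_a=\mu((c_a,\infty)),\qquad \ell_a(f)=\eta_f((c_a,\infty)).
$$
At a zero $c\in S$ of $y$, let $m_c\geq0$ be the order of $M$, and put
$$
d_c=m_c+1\quad\text{in the interior},\qquad d_c=2m_c+3\quad\text{at an edge}.
$$
Define $t$ by $t^{d_c}=\mathrm{const}\int_c^zy$, with $y$ continued from above. This is a local coordinate at an interior point. At an edge it is an odd local coordinate in $\sqrt{z-c}$. Expand
$$
Y_f=Y_f(c)+\sum_{n\geq1}v_{c,n}(f)\,t^n ,
$$
where only odd $n$ occur at an edge. We keep the coefficients with $n<m_c$ in the interior and those with odd $n<2m_c$ at an edge, and multiply them by fixed phases to make them real for real $f$. They form a vector $v(f)$, whose component $v_{c,n}$ is given the \emph{weight} $\gamma_{c,n}=n/d_c$. Write $q=(\ell,v)$.

If $q(g)=0$, then $\psi_g=Y_g/y$ lies in $\cO$, and $g=[\psi_gy]_+$ up to a constant. In that case (\ref{oploop}) gives
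\begin{equation}\label{range}
\oint g\,\partial\,\Psi_N=\frac1{2\beta N}\oint\psi_gT\,\Psi_N .
\end{equation}

The $\ell_a$ and any finite set of the above Taylor coefficients, including those not kept, are linearly independent. Indeed, locally constant $f$ realize arbitrary values of the $\ell_a$ in the gaps, because $C$ is definite, and (\ref{inv}) realizes arbitrary values of the others. By Runge's theorem we can choose real polynomials $e_i$ with $q_j(e_i)=\delta_{ij}$. We can also require that those dual to the $\ell_a$ satisfy
\begin{equation}\label{flat}
Y_{e_a}-Y_{e_a}(c)=O(y^3)\quad\text{at every zero $c\in S$ of $y$}.
\end{equation}
Then $p_a:=k_{e_a}/y\in\cO$. Put
$$
f_q=\sum_iq_ie_i,\qquad \Psi^\circ_N(q)=\Psi_N(f_q),\qquad \partial_i=\oint e_i\partial,\qquad \zeta_i(z)=q_i\Big(\frac1{z-\cdot}\Big).
$$
We have $\zeta_i=O(z^{-2})$. Also $y\zeta_i\in\cO$, because $\oint\psi y\zeta_i=q_i([\psi y]_+)=0$ for all $\psi\in\cO$.

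\begin{lemma}\label{reduce}
For every operator $\mathcal D$ there are polynomials $\mathcal D_p$ such that
$$
\mathcal D\Psi_N(f)\simeq\sum_{p\geq0}N^{-p}\,\big(\mathcal D_p(f,\partial_q)\Psi_N^\circ\big)(q(f)).
$$
The term $\mathcal D_0$ is obtained by replacing $\partial(z)$ with $\sum_i\zeta_i(z)\partial_i$.
\end{lemma}

\begin{proof}
The difference $\partial(z)-\sum\zeta_i(z)\partial_i$ is a derivative in a direction with $q=0$. Derivatives commute, so we may let it act first and use (\ref{range}), on a contour inside those already present. Hence $\mathcal D\Psi_N=\mathcal D_0\Psi_N+N^{-1}\mathcal D'\Psi_N$ at $f$, for some operator $\mathcal D'$.

Next move the argument of each derivative of $\Psi_N$ in $\mathcal D_0\Psi_N$ along the segment from $f$ to $f_{q(f)}$. By (\ref{range}), the change is $1/N$ times an integral along the segment of operators applied to $\Psi_N$, with coefficients polynomial in $f$. Iterate both steps. After $p$ rounds the remainder is $\tO(N^{C-p})$.
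\end{proof}

The dependence on $v$ is weak, and it becomes weaker with each derivative.

\begin{lemma}\label{decay}
There is $\epsilon\in(0,1)$ such that $\partial_\ell^j\partial_v^\alpha\Psi^\circ_N=\tO(N^{-\epsilon|\alpha|})\Psi_N^\circ$, locally uniformly, for all multi-indices $j,\alpha$.
\end{lemma}

\begin{proof}
Put $\delta=N^{-2\epsilon}$. Call a derivative \emph{tame} if it is a combination, with coefficients of bounded total size, of the $\mathrm{dist}(z,I)\,\partial(z)$ with $z$ bounded and $\mathrm{dist}(z,I)\geq \mathrm{const}\cdot\delta$. By Lemma \ref{apriori} and (\ref{wick}), any product of tame derivatives maps $\Psi_N$ to $\tO(\Psi_N)$. Call a derivative \emph{null} if it is such a combination of the values $[y\partial]_-(z)$.

The function $P=[y\partial]_+$ is holomorphic, with tame values, on a fixed neighbourhood of $I$. Let $c$ be a singular point, and let $o\in\{m_c,m_c+\frac12\}$ be the order of $y$ there. At the points $c+in\delta$, $1\leq n\leq m_c$, we have
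$$
P=y\partial-[y\partial]_-=\delta^{o-1}(\text{tame})+(\text{null}).
$$
By Taylor's formula and interpolation, the Taylor coefficient of $P$ at $c$ of order $l<m_c$ is $\delta^{o-1-l}(\text{tame})+\delta^{-l}(\text{null})$.

If $e_i$ is dual to a component of $v$, then $Y_{e_i}$ lies in $\sqrt\sigma\,\cO$ and vanishes at the interior singular points. In
$$
\partial_i=\oint (Y_{e_i}/y)\,P+\oint(Y_{e_i}/y)\,[y\partial]_-
$$
the first integral is therefore a sum of residues involving only $l\leq o-\frac32$. Hence
$$
\partial_i=\delta^{1/2}(\text{tame})+\delta^{-\max m_c}(\text{null}).
$$
Insert this in $\partial^\alpha_v$ and expand; the $\partial_\ell$ are tame. Whenever a null factor is present, let it act first and use (\ref{oploop}). Take the contour at distance of order $\delta$ from $I$, inside all points in use and at distance of order $\delta$ from them. Then commute the other derivatives through $T$.

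Since $T$ is quadratic, this step removes at most three of the original factors and adds at most two tame ones. Including the coefficients of the removed factors, it produces a coefficient $O(N^{-1}\delta^{-C})$, where $C$ depends only on $\max m_c$. For small $\epsilon$ this is $O(\delta^{3/2})$. Repeat until no null factor is left. Each of the $|\alpha|$ factors has then contributed $\delta^{1/2}$.
\end{proof}

\section{Gaussian bordering}

We now change $N$. For $\beta=1,2,4$ the construction amounts to bordering a matrix with a small Gaussian row and column, which creates an eigenvalue near a chosen point $x_0$.

Let $J$ be the convex hull of $I$. Fix $x_0\in S$ with $y(x_0)\neq0$ and a large constant $K$, and put
$$
B=K(z-x_0)-\theta G_0,\qquad A=B-y,\qquad D=A+B=2K(z-x_0)-V',
$$
$$
h=\frac{AB}K=\frac{D^2-y^2}{4K},\qquad F_0=\frac BK,\qquad H=\log h,\qquad g=V-\theta H .
$$
The function $h$ is holomorphic near $J$. It is positive on $J$, because $y^2<0$ near $x_0$ and $|D|$ is large elsewhere. The function $B$ maps the upper half plane to itself and has no zeros off $S$. Its boundary argument $\vartheta(x)$ goes from $\pi$ to $0$. It equals $\pi$ at the junctions to the left of $x_0$ and $0$ at those to the right. The measure $\nu=-d\vartheta/\pi$ on $S$ has mass one and Stieltjes transform $B'/B$.

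On $S$ we have $h=K|F_0|^2$, $|y|=2|B|\sin\vartheta$ and $V=\beta L$, and $\log|F_0|$ is the logarithmic potential of $\nu$. Consequently
\begin{equation}\label{g}
\eta_g=\nu-\mu,\qquad k_g=y+\theta\,\Xi',\qquad \Xi=\log(B/A).
\end{equation}
Using $\nu(L)=\mu(\log|F_0|)$, the identity $\int_0^\pi\log(2\sin\vartheta)\,d\vartheta=0$, and the expansion of $B$ at infinity, we also get
\begin{equation}\label{const}
\begin{gathered}
\nu(V)-\theta\mu(H)=-\theta\log K,\qquad 2\nu(\log|y|)-\nu(H)=\log K,\\
K\,\nu\big((x-x_0)^2\big)=\beta .
\end{gathered}
\end{equation}
Near a zero of $y$ we have $\Xi=2\,\mathrm{artanh}(y/D)+\mathrm{const}$. Therefore
\begin{equation}\label{omega}
v(g)=0,\qquad \omega_a:=\ell_a(g)=\mathbf 1_{\{c_a<x_0\}}-\Omega_a .
\end{equation}
We identify $\omega$ with $(\omega,0)$ and write $p_\omega=\sum_a\omega_ap_a$.

Given $\lambda_1<\dots<\lambda_N$ in $J$, consider interlacing points $\lambda_1<\xi_1<\lambda_2<\dots<\xi_{N-1}<\lambda_N$. The Dixon--Anderson formula \cite{D,An} says that
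\begin{equation}\label{DA}
\frac{\Gamma(N\theta)}{\Gamma(\theta)^N}\,\Delta(\lambda)^{1-\beta}\Delta(\xi)\prod_{i,j}|\lambda_i-\xi_j|^{\theta-1}
\end{equation}
is a probability density in $\xi$. Let $R(\lambda;u)$ be the mean of $\exp(\sum u(\lambda_i)-\sum u(\xi_j))$ under it.

Fix a thin closed annulus surrounding $J$, with supremum norm $\|\cdot\|$. Let $u$ be real, and holomorphic on and inside the annulus. Put $a=\theta W-u'-NA$. If $\|a\|/N$ is small, the factorization $A=h/F_0$ deforms to
$$
\hat A:=A+a/N=e^{\hat H}/\hat F ,
$$
where $\hat H$ is holomorphic inside, and $\hat F\sim z$ is holomorphic and nonzero outside. Put $\hat\Lambda=\log\hat F$ and $\hat\nu(f)=\oint f\hat\Lambda'$.

\begin{lemma}\label{R}
There are functionals $S_p$, holomorphic near zero, such that uniformly for small $\|a\|/N$
$$
\log R\simeq\hat\nu(u)-\theta\oint W\hat H+\tfrac12\hat\nu(\hat H)+(\theta N-\tfrac12)\log\theta+\sum_{p\geq1}N^{-p}S_p(a/N).
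$$
\end{lemma}

\begin{proof}
Let $\mathbb E$ be the mean under (\ref{DA}) reweighted by $e^{-\sum u(\xi_j)}$, and let $F(z)=\prod(z-\lambda_i)/\prod(z-\xi_j)$. By interlacing, $1/F$ is the Stieltjes transform of a probability measure on $J$. So for $z\notin J$ the value $F(z)$ lies in a fixed compact convex set avoiding zero. The value $\hat F(z)$ lies in a small neighbourhood of that set, because
$$
1/F_0=[A/h]_-=\theta\int\frac{d\mu(x)}{h(x)(z-x)} .
$$

Let $\Phi$ be a function of finitely many values $F(z_i)$, holomorphic on such convex neighbourhoods. As a function of $\xi_j$, the density multiplied by $\mathrm{Res}_{\xi_j}F$ is proportional to $e^{-u(\xi_j)}\prod_i|\lambda_i-\xi_j|^\theta$, which vanishes at both ends of the range of $\xi_j$. Integrating by parts in each $\xi_j$ and summing, we find, for $\psi$ holomorphic near $J$,
$$
\mathbb E\Big[\Phi\oint\psi\,(N\hat AF-F')+\sum_iF(z_i)\frac{\partial\Phi}{\partial F(z_i)}\oint\frac{\psi F}{z_i-\cdot}\Big]=0 .
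$$
The contour surrounds $J$ and leaves the $z_i$ outside. With $\psi=e^{-\hat H}/(z-\cdot)$ this reads
\begin{equation}\label{stein}
\mathbb E\Big[\Phi\Big(\frac{F(z)}{\hat F(z)}-1\Big)\Big]=\frac1N\,\mathbb E\Big[\Phi\oint\psi F'-\sum_iF(z_i)\frac{\partial\Phi}{\partial F(z_i)}\oint\frac{\psi F}{z_i-\cdot}\Big].
\end{equation}
By convexity we can write $\Phi(F)-\Phi(\hat F)=\sum_i(F(z_i)-\hat F(z_i))\Phi_i(F)$. Then (\ref{stein}) expresses $\mathbb E\Phi-\Phi(\hat F)$ as $1/N$ times an integral of means of bounded functions of the same kind. Iteration on nested contours expands $\mathbb E\Phi$ to all orders, with coefficients holomorphic in $\hat A$. In particular,
\begin{align}
\mathbb E\log\frac{F(z)}{\hat F(z)}&=\frac1N\oint\frac1{\hat A}\Big(\frac{\hat\Lambda'}{z-\cdot}+\frac1{2(z-\cdot)^2}\Big)+\cdots\nonumber\\
&=\frac1{2N}\Big[\frac{\hat\Lambda'+\hat H'}{\hat A}\Big]_-(z)+\cdots .\label{logF}
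\end{align}

Consider now a variation of $u$ and $W$ with $\delta W=O(z^{-2})$. We have $\delta\hat H-\delta\hat\Lambda=\delta\hat A/\hat A$. Moreover, the integral of a function holomorphic inside vanishes, and so does that of a function holomorphic outside and $O(z^{-2})$. This gives
\begin{equation}\label{var}
\begin{gathered}
\delta\Big(\hat\nu(u)-\theta\oint W\hat H\Big)=\hat\nu(\delta u)-\theta\oint\hat H\,\delta W,\\
\delta\big(\hat\nu(\hat H)\big)=\oint\frac{\delta\hat A}{\hat A}(\hat\Lambda'+\hat H') .
\end{gathered}
\end{equation}
In the first identity the remaining terms sum to $-N\oint\delta\hat A=0$. At fixed $\lambda$,
$$
\delta\log R=\hat\nu(\delta u)+N\oint\delta\hat A\;\mathbb E\log(F/\hat F).
$$
By (\ref{logF}) and (\ref{var}), this is the variation of the explicit terms in the lemma, plus a series in $1/N$ without constant term.

It remains to integrate along a path from $u=0$. For $0\leq\tau\leq1$ set
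$$
\frac1{h_\tau}=\frac{1-\tau}\theta+\frac\tau h,\qquad \frac1{F_\tau}=\theta\int\frac{d\mu(x)}{h_\tau(x)(z-x)},\qquad A_\tau=\frac{h_\tau}{F_\tau}.
$$
Each $1/F_\tau$ is the Stieltjes transform of a probability measure, and $[A_\tau]_-=\theta G_0$. Take $u_\tau'=-N[A_\tau]_+-\tau[a]_+$, with constants of integration chosen so that the path runs from $0$ to $u$. Then $(\theta W-u_\tau')/N$ stays close to $A_\tau$, so the preceding argument applies along the whole path. At $\tau=0$ we have $R=1$ and $e^{\hat H}=\theta$, which fixes the constant.
\end{proof}

We can now state the second equation.

\begin{lemma}\label{step}
There are operators $\mathcal H_p$ in $q$, and numbers $b_N>0$ independent of $x_0$, such that
\begin{equation}\label{stepeq}
\Psi^\circ_{N-1}(q)\simeq b_N\Big(1+\frac{\mathcal H+\mathcal K_\omega+\mathrm{const}}N+\sum_{p\geq2}\frac{\mathcal H_p}{N^p}\Big)\Psi_N^\circ(q+\omega).
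\end{equation}
Here $\mathcal K_\omega=b\sum_iq_i(p_\omega)\partial_i+b\,C(p_\omega,f_q)$. The operator $\mathcal H$ does not depend on $x_0$ and has the form
\begin{equation}\label{H}
\mathcal H=\sum_i\gamma_iv_i\partial_{v_i}+\mathcal L+\mathcal H',\qquad \mathcal L=-\sum_{c_a\in S}\frac{\partial_{\ell_a}^2}{2\beta\pi^2d_{c_a}},
\end{equation}
where $\mathcal H'$ has constant coefficients and each of its terms contains a $v$-derivative.
\end{lemma}

\begin{proof}
\emph{The exact relation.} By Lemma \ref{apriori} we may confine both ensembles to $J$ for this part. Put
$$
f=f_q,\quad f_1=f+V,\quad U=NV-f_1,\quad u=U-\tfrac12NK(x-x_0)^2 .
$$
Write $F=z-\alpha_0-\sum_j\alpha_j/(z-\xi_j)$. At fixed $\xi$, the map $\lambda\mapsto\alpha$ is a bijection onto $\R\times(0,\infty)^{N-1}$. Its Jacobian is $\Delta(\lambda)/\Delta(\xi)$, by Cauchy's determinant, and
$$
\prod_{j\geq1}\alpha_j=\frac{\prod|\lambda_i-\xi_j|}{\Delta(\xi)^2},\qquad
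\sum(\lambda_i-x_0)^2-\sum(\xi_j-x_0)^2=(\alpha_0-x_0)^2+2\sum_{j\geq1}\alpha_j .
$$
Hence $\int\Delta(\lambda)^\beta e^{-\sum U(\lambda_i)}R\,d\lambda$ equals a constant, independent of $f$ and $x_0$, times
$$
\int\Delta(\xi)^\beta e^{-\sum U(\xi_j)}\,\mathbb P(\lambda\subset J\mid\xi)\,d\xi .
$$
Under $\mathbb P$ the $\alpha_j$ are independent. The variable $\alpha_0$ is normal with mean $x_0$ and variance $1/NK$, and the others are Gamma variables with shape $\theta$ and rate $NK$.

The event $\lambda\subset J$ says that $F$ is negative at the left end of $J$ and positive at the right end. By Lemma \ref{apriori} and concentration of independent sums, $F$ is close to $F_0$ at these two points, except with probability smaller than any power of $N$. Since $U=(N-1)V-f$, we conclude that
\begin{equation}\label{exact}
\langle e^{X(f)}\rangle_{N-1}=b'_N\,e^{\mu(f)}\,\langle e^{X(f_1)}R\rangle_N\,(1+O(N^{-\infty})),
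\end{equation}
with $b'_N$ independent of $f$ and $x_0$.

\emph{Expansion.} Now $a=\theta X+f_1'$. By (\ref{var}), the second variation of $\hat\nu(u)-\theta\oint W\hat H$ is $-N\oint(\delta\hat A)^2/\hat A$. So Lemma \ref{R} and Taylor's formula give
$$
\log R=b''_N+\tfrac12\nu(H)-\nu(f_1)-\theta X(H)+\frac{Q+\mathrm{const}}N+\cdots,
$$
$$
Q=-\frac12\oint\frac{a^2}A+\frac12\oint\frac aA\Big(\frac{B'}B+H'\Big).
$$
The later coefficients are polynomials in $a$. By (\ref{const}), $b''_N=O(N)$ is independent of $x_0$.

This expansion may be inserted in (\ref{exact}). Indeed, $|\log R|\leq CN$ by interlacing, so $|\log R-b_N''|\leq C(1+\|X\|)$ for all configurations. Also $\langle e^{t\|X\|}\rangle\leq N^{C_t}$ for every $t$, by the bound on $\Psi_N$ and the inequalities of Cauchy and Jensen. So the event $\|X\|>N^{1/4}$ is negligible.

We obtain a series of operators applied to $\Psi_N$ at $f+g$. The exponential factors that depend on $f$ cancel, since $C(f,g)=\nu(f)-\mu(f)$. There remains the exponential of
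$$
\tfrac12\nu(H)-\nu(V)+G_1[g]+\tfrac12C(g,g),
$$
which is independent of $x_0$ by (\ref{g}) and (\ref{const}). Return to $I$, shrink the contours, and apply Lemma \ref{reduce}. This gives an expansion of the form (\ref{stepeq}). We still have to identify the term of order $1/N$.

\emph{The term of order $1/N$.} In this calculation $\partial=\sum\zeta_i\partial_i$ and $k=\beta\partial+k_{f+g}+k_*$, so that $yk\in\cO$. We discard additive constants. Put $\varpi=1/(AB)\in\cO$ and
$$
\Pi=\beta X+f_1'=k-b\,y'/y-\theta\varpi'/\varpi .
$$
Then $2a=\Pi+f_1'$, $1/A=(D+y)\varpi/2$ and $1/B=(D-y)\varpi/2$. The integrals $-\frac12\oint(\beta X)^2/B$ and $-(\beta-1)\oint\beta X\,(1/B)'$ vanish, as one sees by moving the contour to infinity. Adding them to $4Q$, we get
\begin{align*}
4Q={}&-\frac12\oint\Pi^2D\varpi+\oint\Pi\big((D'+y')\varpi-\theta(D\varpi)'+b(y\varpi)'\big)\\
&+\oint f_1'\big(y'\varpi-\theta(y\varpi)'-\Pi y\varpi\big).
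\end{align*}
The last bracket equals $-yk\varpi\in\cO$, so the last integral vanishes. Since $\Xi'=\varpi(Dy'-D'y)/2$, the rest is
\begin{equation}\label{Q}
Q=-\frac18\oint D\varpi k^2+\frac b2\oint\frac{\Xi'k}y+\frac\theta4\oint\varpi y'k .
\end{equation}

The other contribution comes from moving the argument $f+g$ to $f_{q+\omega}$. Let $\psi=\psi_{g-f_\omega}$, so that $(\psi y)'=y+\theta\Xi'-p_\omega y$. We integrate (\ref{range}) with $k$ replaced by $k-\tau(\psi y)'$, $0\leq\tau\leq1$. As $\oint k$ is a constant, this gives
$$
\frac1{2\beta}\oint\psi k^2-\frac1{2\beta}\oint\psi^2y'k-\frac b2\oint\frac{\Xi'k}y+\frac b\beta\oint p_\omega k .
$$
Near a zero $c$ of $y$, equations (\ref{flat}) and (\ref{g}) give $\psi=y^{-1}\int_c^zy+\beta/D+O(y^2)$. Hence $\theta\varpi/4-\psi^2/2\beta$ vanishes at every such $c$, and its product with $y'k=(y'/y)\,yk$ lies in $\cO$. The sum of the two contributions is therefore
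$$
\frac1{2\beta}\oint wk^2+\mathcal K_\omega,\qquad w=\psi-\frac{\beta D\varpi}4\in\cO,
$$
and near each zero of $y$, including the regular edges,
\begin{equation}\label{w}
w=\frac1y\int_c^zy+O(y^2),\qquad \Big(\frac1y\int_c^zy\Big)\frac d{dz}=\frac t{d_c}\frac d{dt}.
\end{equation}
Since $w$ vanishes at these points, $wk_g/y\in\cO$. So $k_g$ may be dropped from $k$ in $\oint wk^2$. Since $y^2k^2\in\cO$, the term $O(y^2)$ does not contribute. Thus
$$
\mathcal H=\frac1{2\beta}\oint w(\beta\partial+k_f+k_*)^2=\oint wk_f\,\partial+\oint wk_*\,\partial+\frac\beta2\oint w\,\partial^2
$$
is independent of $x_0$.

By (\ref{inv}), the first term differentiates in the direction with $Y=wY_f'$. By (\ref{w}) it equals $\sum\gamma_iv_i\partial_{v_i}$. The second term differentiates in a fixed direction with $\ell=0$.

For the third term, note that for $Y\in\sqrt\sigma\,\cO$ the integral $\oint Y\zeta_a$ is zero if $c_a$ is in a gap, and is $Y(c_a+i0)/(i\beta\pi)$ otherwise. So $\sqrt\sigma\,\zeta_a\in\cO$ in the first case. In the second case $\sqrt\sigma\,\zeta_a$ has just one simple pole near $I$, at $c_a$, with residue $\sqrt\sigma(c_a+i0)/(i\beta\pi)$. Since $w'(c_a)=1/d_{c_a}$, the part of the third term without $v$-derivatives is $\mathcal L$.
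\end{proof}

\section{Higher orders in the large $N$ expansion}

Split $\ell=(\ell',\ell'')$ and $\Omega=(\Omega',\Omega'')$ into the components belonging to interior singular points and to gaps. For an integer vector $n$ indexed by the interior singular points, put
$$
\Delta_n=\frac2\beta\sum_a\frac{n_a^2}{m_{c_a}+1}.
$$
This is the eigenvalue of $\mathcal L$ on $e^{2\pi in\cdot\ell'}$. Let $E$ be the set of combinations, with nonnegative integer coefficients, of $1$ and the numbers $1/d_c$ for singular $c$.

For a gap $a$, let $\mathbf 1_a$ be the indicator function of $(c_a,\infty)$. Put $\mathbf C_{aa'}=C(\mathbf 1_a,\mathbf 1_{a'})$, $\mathbf m_a=G_1[\mathbf 1_a]$, and
$$
\Theta(x)=\sum_{j\in\Z^{s-1}}\exp\Big(-\tfrac12(j-x-\mathbf m)\cdot\mathbf C^{-1}(j-x-\mathbf m)\Big).
$$
For one cut, $\Theta=1$.

\begin{theorem}\label{main}
Let $\beta>0$, and let $V$ be real analytic on $\R$, with $V(x)/\log|x|\to\infty$, and satisfy (\ref{A}). For real, bounded, measurable $f$ that are analytic near $S$,
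$$
\langle e^{X(f)}\rangle=e^{G_1[f]+C(f,f)/2}\;\frac{\Theta_N(f)}{\Theta_N(0)},
$$
where $\Theta_N$ has the asymptotic expansion
\begin{equation}\label{exp}
\Theta_N(f)\sim\sum_n\sum_{\rho\in E}\sum_{j\geq0}\frac{(\log N)^j}{N^{\Delta_n+\rho}}\,e^{2\pi in\cdot(N\Omega'+\ell'(f))}\,P_{n\rho j}\big(f;\,N\Omega''+\ell''(f)\big).
\end{equation}
The coefficients have the following properties.
\begin{itemize}
\item[(i)] $P_{n\rho j}(f;x)$ is independent of $N$, polynomial in $f$, and smooth and $\Z^{s-1}$-periodic in $x$. For each $n$ and $\rho$ only finitely many $j$ occur.
\item[(ii)] For $\rho<1$ only $j=0$ occurs, and $P_{n\rho0}(\cdot\,;x)$ is a polynomial in $v(f)$ alone, of weighted degree at most $\rho$.
\item[(iii)] $P_{000}(f;x)=\Theta(x)$.
\end{itemize}
For every $\kappa$, the sum of the terms with $\Delta_n+\rho\leq\kappa$ differs from $\Theta_N$ by $o(N^{-\kappa})$. This holds with all derivatives, uniformly for $f$ in a bounded subset of a finite dimensional space.
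\end{theorem}

\begin{proof}
\emph{Step 1: normal form.} Choose $x_0$ in each of the $r+1$ arcs into which the junctions divide $S$, always with the same $K$. By (\ref{omega}) this gives shifts $\omega^0=-\Omega,\omega^1,\dots,\omega^r$, whose consecutive differences are the unit vectors. For constants $\tau_a$ define
\begin{align*}
\mathcal U={}&\sum_a\ell_a\Big(b\sum_iq_i(p_a)\partial_i+b\,C(p_a,f_{(0,v)})+\tau_a\Big)\\
&+\frac b2\sum_{a,a'}\ell_a\ell_{a'}C(p_a,e_{a'}) .
\end{align*}
The matrix $C(p_a,e_{a'})=\beta^{-1}\oint p_ap_{a'}y$ is symmetric. So translation by $\omega$ changes $\mathcal U$ by $\mathcal K_\omega+\tau\cdot\omega$, plus a constant independent of $\tau$. Passing to $\varphi_N=(1+\mathcal U/N)\Psi^\circ_N$ therefore removes $\mathcal K_\omega$ from (\ref{stepeq}).

The $\omega^a$ are affinely independent, so we can choose $\tau$ to make the $r+1$ constants at order $1/N$ equal. After multiplying each $\varphi_N$ by a suitable positive number, we have for large $N$
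\begin{equation}\label{flow}
\varphi_{N-1}(q-\omega^a)\simeq\Big(1+\frac{\mathcal H}N+\sum_{p\geq2}\frac{\mathcal H_{a,p}}{N^p}\Big)\varphi_N(q),\qquad0\leq a\leq r .
\end{equation}
For the moment the errors are measured relative to $\varphi_N$. Let $\nabla_a$ be the unit difference in $\ell_a$. Subtracting consecutive equations gives
\begin{equation}\label{per}
(\nabla_a\varphi_{N-1})(q-\omega^a)\simeq\sum_{p\geq2}N^{-p}(\mathcal H_{a-1,p}-\mathcal H_{a,p})\varphi_N(q).
\end{equation}
The function $\varphi_N$ is positive and its logarithmic gradient is $O(\log N)$. It obeys the bounds of Lemma \ref{decay}, because $\mathcal U$ has degree at most one in $v$.

\emph{Step 2: size.} Put $u_\alpha(N,\ell)=\partial_v^\alpha\varphi_N(\ell,0)$. Estimates in $\ell$ are understood on compact sets and with all derivatives. Fix $\chi\in C_c^\infty(\R^r)$, $\chi\geq0$, whose integer translates sum to one. Let $u^\natural$ be the periodization of $\chi u$. Then $u^\natural-u$ obeys any bound obeyed by all the $\nabla_au$.

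Let $\bar u_N$ be the mean of $u_0^\natural$ over the torus. By (\ref{flow}) and (\ref{per}), $\nabla_au_0=\tO(N^{-2})u_0$. With the bound on the logarithmic gradient, this gives $u_0=\tO(\bar u_N)$. Now average (\ref{flow}) at $v=0$. The term $\mathcal Lu_0^\natural$ has mean zero, and Lemma \ref{decay} controls $\mathcal H'$. Hence
$$
\bar u_{N-1}=\bar u_N\big(1+\tO(N^{-1-\epsilon})\big).
$$
So $\bar u_N$ has a positive limit, and
\begin{equation}\label{size}
u_\alpha=\tO(N^{-\epsilon|\alpha|}).
\end{equation}
Also $\varphi_N\leq N^C$ on compact sets, so the errors in (\ref{flow}) and (\ref{per}) are absolute.

\emph{Step 3: the recursion.} Let $\mathcal P$ be the space of finite sums of terms
$$
N^{-\Delta_n-\rho}(\log N)^j\,\ell^k\,e^{2\pi in\cdot(\ell'+N\Omega')}\,\phi(\ell''+N\Omega''),
$$
where $\rho\in E$, $k$ is a multi-index, and $\phi$ is smooth and periodic. Let $\mathcal P_\alpha$ be spanned by the terms that have either $\rho\geq1$, or $j=0$, $k=0$ and $\rho\geq\gamma\cdot\alpha$. Define $\mathcal P^+_\alpha$ in the same way with $\rho>\gamma\cdot\alpha$.

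Such expansions are unique: an element of $\mathcal P$ that is $O(N^{-\kappa})$ has no terms with $\Delta_n+\rho<\kappa$. To see this, isolate the periodic coefficients of the monomials $\ell^k$ by finite differences, and translate by $N\Omega$.

Choose $\kappa_0\in(-\frac12,0)$ such that $\kappa_0+\frac12\Z$ contains no number $\Delta_n+\rho$. We show by induction on $\kappa=\kappa_0,\kappa_0+\frac12,\dots$ that
\begin{equation}\label{ind}
u_\alpha\in\mathcal P_\alpha+O(N^{-\kappa})\quad\text{for all }\alpha .
\end{equation}
For $\kappa_0$ this follows from (\ref{size}). Suppose that it holds for $\kappa-\frac12$. By (\ref{size}) it holds for $\kappa$ when $|\alpha|$ is large. By downward induction, we may assume it for $\kappa$ and all multi-indices longer than $\alpha$. Then (\ref{H}), (\ref{flow}) and (\ref{per}) give, for $u=u_\alpha$,
\begin{align}
u(N-1,\ell+\Omega)-\Big(1+\frac{\gamma\cdot\alpha+\mathcal L}N\Big)u(N,\ell)&\in N^{-1}\mathcal P_\alpha^++O(N^{-\kappa-1}),\label{r1}\\
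\nabla_au&\in N^{-2}\mathcal P+O(N^{-\kappa-1}).\label{r2}
\end{align}
We keep only the explicit terms that are larger than the errors.

By uniqueness, the explicit parts $\pi_a$ of (\ref{r2}) satisfy $\nabla_{a'}\pi_a=\nabla_a\pi_{a'}$. They are polynomials in $\ell$ with periodic coefficients. Summing in one variable at a time, we find $\pi\in N^{-2}\mathcal P$ with $\nabla_a\pi=\pi_a$ for all $a$. The periodic function $(u-\pi)^\natural$ differs from $u-\pi$ by $O(N^{-\kappa-1})$ and again satisfies (\ref{r1}). By uniqueness, the explicit part of its right hand side is periodic.

Write $(u-\pi)^\natural=\sum_na_n(N)\,e^{2\pi in\cdot(\ell'+N\Omega')}$, and regard $a_n(N)$ as a smooth periodic function of $\ell''+N\Omega''$. With $\lambda_n=\Delta_n+\gamma\cdot\alpha$ we obtain
\begin{equation}\label{scalar}
a_n(N-1)-\Big(1+\frac{\lambda_n}N\Big)a_n(N)=(\text{explicit terms})+O(N^{-\kappa-1}).
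\end{equation}
The errors decrease rapidly in $n$, and explicit terms occur for only finitely many $n$. The left hand side maps $N^{-\lambda}\log^jN$ to
$$
N^{-\lambda-1}\big((\lambda-\lambda_n)\log^jN-j\log^{j-1}N\big),
$$
plus terms with further powers of $1/N$. So the explicit terms can be removed one at a time. The power of the logarithm increases only when $\rho=\gamma\cdot\alpha$, which in $\mathcal P_\alpha^+$ forces $\rho\geq1$. Hence what we subtract lies in $\mathcal P_\alpha$.

The homogeneous equation is solved by $\Gamma(N+1)/\Gamma(N+1+\lambda_n)$, which is $N^{-\lambda_n}$ times a series in $1/N$. This also contributes terms of $\mathcal P_\alpha$. The quotient of the remaining part of $a_n$ by this solution has increments $O(N^{\lambda_n-\kappa-1})$. Since $\lambda_n\neq\kappa$, the remaining part is a multiple of the homogeneous solution plus $O(N^{-\kappa})$.

For the infinitely many $n$ with $\lambda_n>\kappa+1$ and no explicit terms, solve (\ref{scalar}) for $a_n(N)$. Induction on $N$, from a starting point independent of $n$, gives $a_n=O(N^{-\kappa})$ with constants decreasing rapidly in $n$. This proves (\ref{ind}).

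\emph{Step 4: general $f$.} Expand $\varphi_N(\ell,v)$ in powers of $v$. By Lemma \ref{decay}, the Taylor remainder of order $p$ is $\tO(N^{C-\epsilon p})$. So (\ref{ind}) expands $\varphi_N$ to all orders. Invert $1+\mathcal U/N$ as a series and apply Lemma \ref{reduce} with $\mathcal D=1$, taking $I$ small enough for the given $f$. We obtain (\ref{exp}) for a constant multiple $\Theta_N$ of $\Psi_N$. The last two operations add only terms with $\rho\geq1$, so (i) and (ii) hold. The ratio formula follows from $\Psi_N(0)=1$.

The leading coefficient is a periodic function $\phi(x)$, and it is nonzero by Step 2. To identify it, take $f=\sum t_a\mathbf 1_a$. Then $X(f)=t\cdot(\mathbf n-N\Omega'')$, where $\mathbf n$ is a random integer vector. Pass to a subsequence along which $N\Omega''\to x$ modulo $\Z^{s-1}$. It follows that
$$
e^{\mathbf m\cdot t+t\cdot\mathbf Ct/2}\,\phi(\mathbf Ct+x)
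$$
is the Laplace transform of a measure on $\Z^{s-1}-x$. Replace $t$ by $t+\mathbf C^{-1}j$ with $j\in\Z^{s-1}$, and use the periodicity of $\phi$. This shows that the mass at $\xi$ is proportional to $\exp(-\frac12(\xi-\mathbf m)\cdot\mathbf C^{-1}(\xi-\mathbf m))$. Hence $\phi$ is a positive multiple of $\Theta$, and rescaling $\Theta_N$ gives (iii).
\end{proof}

Since $\Theta>0$, we may take the logarithm of (\ref{exp}) and differentiate it at $f=0$ in the directions $1/(z_i-\cdot)$, $z_i\notin\R$. This expands every wide correlator
$$
W_l(z_1,\dots,z_l)=\langle W(z_1)\cdots W(z_l)\rangle_c
$$
to all orders. In the notation of \cite{I}, $G(z_1,\dots,z_l)=N^{l-2}W_l$. We write out the first terms for one cut. Put
$$
\mathcal E_1=W_1-NG_0(z_1)-G_1(z_1),\quad \mathcal E_2=W_2-G_0(z_1,z_2),\quad \mathcal E_l=W_l\ \ (l\geq3),
$$
with $G_0(z_1,z_2)$ given by (\ref{univ}).

\begin{corollary}\label{cor}
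Under the assumptions of Theorem \ref{main}, let $s=1$ and fix $z_1,\dots,z_l\notin\R$. Let $\delta_l$ be the smallest of the following numbers: $1$; $l/d_c$ for singular $c$; and $2/(\beta d_c)$ for interior singular $c$. Then $\mathcal E_l=O(N^{-\delta_l})$ if $\delta_l<1$, and $\mathcal E_l=\tO(N^{-1})$ otherwise.

Suppose further that there is exactly one singular point $c$ and that $\delta_l<1$. If $c$ is an edge, then
$$
\mathcal E_l\prod_{i=1}^l\sqrt{\sigma(z_i)}=\frac{\mathsf a_l}{N^{l/d_c}}\prod_{i=1}^l\frac1{z_i-c}+o(N^{-\delta_l}).
$$
If $c$ is interior, then
\begin{align*}
\mathcal E_l\prod_{i=1}^l\sqrt{\sigma(z_i)}={}&\frac{\mathsf a_l}{N^{l/d_c}}\prod_{i=1}^l\frac{\partial}{\partial c}\frac{|\sigma(c)|^{1/2}}{z_i-c}\\
&+\frac{\mathrm{Re}\,(\mathsf b\,i^le^{2\pi iN\Omega})}{N^{2/(\beta d_c)}}\prod_{i=1}^l\frac{2|\sigma(c)|^{1/2}}{\beta(z_i-c)}+o(N^{-\delta_l}).
\end{align*}
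The constants $\mathsf a_l$ and $\mathsf b$ do not depend on $N$ or the $z_i$, and $\mathsf b$ does not depend on $l$.
\end{corollary}

\begin{proof}
Consider the terms of $\log\Theta_N$ with exponent below one. Those built from $n=0$ alone are polynomials in $v$ whose weighted degree is at most the exponent, by (ii). They survive $l$ differentiations only if the exponent is at least $l\min_c(1/d_c)$. With one singular point, equality leaves only $v_{c,1}^l$.

All other terms have exponent at least $\min_{n\neq0}\Delta_n$. With one singular point, equality leaves only the conjugate pair $n=\pm1$, $\rho=0$, whose coefficients are constants.

Finally, for $f=1/(z-\cdot)$, equation (\ref{inv}) gives
$$
Y_f(x)=\frac{\sqrt{\sigma(x)}}{(z-x)\sqrt{\sigma(z)}},
$$
from which $\ell(f)$ and $v_{c,1}(f)$ are read off.
\end{proof}

Thus the first corrections have a universal functional form: apart from their amplitudes, they depend only on $\beta$, the edges, $c$ and $\Omega$.

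For $\beta=2$ the variance of $\sum\lambda_i$ is the square of the recurrence coefficient of the orthonormal polynomials, so the corollary can be compared with known results. At a quadratic interior zero, Theorem 1.7 of \cite{CKV} gives a correction equal to a nonzero multiple of $N^{-1/3}\cos2\pi N\Omega$. The exponent $\delta_2$ is therefore attained there. At an edge with $m_c=2$, Theorem 1.11 of \cite{CV} gives a correction term in $N^{-2/7}$, again in agreement with $\delta_2$.

\section{Summary}

For every $\beta>0$ and every real analytic confining potential satisfying (\ref{A}), we have expanded the wide correlators to all orders, with any number of cuts and any singular zeros of the density. The loop equation reduces the problem to finitely many modes, and Gaussian bordering determines how these modes depend on $N$. The leading term has the same form as for regular potentials, while the corrections follow the exponents $\Delta_n+\rho$.

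Three questions remain open here. The amplitudes of the new terms arise as constants of integration; we have not computed them or shown that they are nonzero for general $\beta$. We have not excluded logarithms at $\rho\geq1$. Finally, we have not treated potentials that violate (\ref{A}), at which a new cut is born.

\end{document}
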